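# Fixing Repair Priorities Before a Power Outage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the repairs that follow a power outage can be prioritized before the outage occurs. In the recovery model of Guha, Moss, Naor and Schieber, let the relays fail independently, with known probabilities and repair costs. One priority list is fixed in advance, and the crews repair the failed relays in that order. We compare its expected weighted latency with that of a dispatcher who sees all the failures and then schedules optimally.

For tree networks we compute a list that is within a factor of 4.56 of this dispatcher, simultaneously for every number of identical crews. With daily budgets the factor is 10.2. A constant factor is also possible for a single crew that must travel in a metric space. In particular, the a priori traveling repairman problem has a master tour within a constant factor of the *a posteriori* optimum. For a tree with $k$ additional edges, with one crew and no travel, the worst-case factor is $\Theta(k+1)$. The lower bound holds already for bipartite networks.

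## 1 Introduction

After a major storm a utility has more damaged equipment than crews, and the order of repairs determines how long each customer waits. Guha, Moss, Naor and Schieber [GMNS99] formulated this as the minimum weighted latency problem and studied it in general, tree and bipartite networks. They separated the planning level, where the network is designed, from the operational level, where trouble calls are prioritized once the damage is known.

Many utilities, however, work from a priority list [TQD+17]. A list prepared in advance has a clear attraction: the rank of a trouble call does not depend on a survey of the whole network. It also has a clear weakness. Repairing a relay may restore a hospital in one storm and nobody in another, because a second relay on the same feeder is down. In this paper we ask how much is lost by moving prioritization to the planning level. To our knowledge this loss has not been bounded before.

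### 1.1 The model and problems

As in [GMNS99], the network is an undirected graph with a generator, relays that have repair costs, and customers that have weights. We add a forecast: each relay fails independently with a given probability. A *policy* sees the set of failures and may respond with any schedule. A *list* is an ordering of all relays, chosen from the forecast alone. The *ratio* of a list is its expected weighted latency divided by that of the best policy. The best policy has unlimited computing power.

Much is known when the failures are given. In a tree, the problem for one crew is solved exactly by Horn's algorithm [Ho72, TQD+17], and Tan et al. [TQD+17] give a $(2-1/M)$-approximation for $M$ crews. Çavdar, He and Qiu [CHQ22] study a version with travel times. For later work on the budgeted problem in general networks see [BHL13]. These algorithms all take the set of failures as input.

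In stochastic scheduling, priority rules are usually compared with policies that do not know the processing times in advance [MSU99]. Comparisons with a fully informed optimum are known for restricted distributions [SSS06]. Some restriction is needed in our setting too: if failures on the same feeder may be correlated, the ratio can be polynomial (Theorem 10).

The closest work is on *a priori* routing, where a master tour is shortcut to a random set of active points. Shmoys and Talwar [ST08] obtained a constant factor for the length of the tour. For the sum of latencies, van Ee and Sitters [ES18] obtained a constant factor when all probabilities are equal, and Gørtz, Nagarajan and Navidi [GNN19] extended this to arbitrary independent probabilities. These two latency guarantees are relative to the best *master tour*. Their problem is the case of our travel model in which repairs take no time and each customer depends on one relay of its own. We use a stronger benchmark, and we allow customers to depend on many shared relays.

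### 1.2 Results

Failures are independent and travel is ignored unless stated otherwise.

**Tree networks:** Every policy can be replaced by a list under which *each* customer's expected latency grows by a factor of at most
$$\beta=1+\frac{9e}{4(e-1)}<4.56 .$$
The list sorts the relays by the conditional expectation of the square root of their completion times. The proof rests on a maximal inequality for conditional expectations. For the weighted objective, we compute a list of ratio at most $\beta$ in deterministic polynomial time, without knowing the number of crews. The same list has ratio below 10.2 under the daily budgets of [GMNS99]. No guarantee of 1.4 is possible.

We also treat travel times, which were left open in [GMNS99]. For one crew in an arbitrary metric, a list of ratio at most 415 exists, and a list of constant expected ratio can be computed in randomized polynomial time. For the a priori traveling repairman problem we compute a master tour whose expected cost is at most 950 times that of reoptimizing for every active set.

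**General networks:** If the network is a tree with $k\ge1$ additional edges, we compute a random list of expected ratio $O(k)$. The bound does not depend on the size of the network.

**Bipartite networks:** For one crew, the best ratio can be arbitrarily close to $(k+1)/2$, so the bound for general networks is tight up to a constant. With $n$ relays, the worst bipartite ratio is $\Theta(n)$ for one crew and $\Omega(n/\log n)$ under daily budgets. Thus the two special cases of [GMNS99], which received the same logarithmic latency guarantee there, behave very differently here.

Section 2 gives the definitions. Sections 3, 4 and 5 treat tree, general and bipartite networks, and Section 6 lists open problems.

## 2 Problem statement

Let $G=(V,E)$ be connected, with generator $s$ and a set $R$ of $n$ relays. The other vertices are customers, and customer $v$ has weight $w_v\ge0$. Let $k=|E|-|V|+1$. Relay $r$ has cost $c_r>0$ and belongs to the failed set $F$ independently with probability $p_r\in(0,1]$. Its *expected work* is $a_r=p_rc_r$. We write $a(S)=\sum_{r\in S}a_r$, and likewise for $c$ and $p$. A maximum over the empty set is zero.

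The latency of a customer is the first time at which it has a path to $s$ with no unrepaired failed relay. We let $\mathrm{OPT}$ be the expectation, over $F$, of the minimum weighted sum of latencies.

**The crew problem:** There are $M$ identical crews, and repairing $r$ occupies one crew for time $c_r$. Under a list, a free crew takes the first failed relay not yet taken. This is our default model.

**The daily budget problem:** This is the model of [GMNS99]. The relays repaired on one day have total cost at most $B$, where $B\ge\max_r c_r$, and latency is counted in whole days. Under a list, a day ends when the next failed relay does not fit.

**Lemma 1** *A list of ratio $\gamma$ for one crew has ratio at most $2\gamma+1$ for every daily budget.*

**Proof:** One crew can execute a daily schedule at no more than $B$ time units per day. So the optimum for one crew is at most $B$ times the daily optimum. Under the list, the load of a day plus the cost of the next failed relay exceeds $B$. Hence a repair that one crew completes at time $t$ is done by day $2t/B+1$. Finally, every disconnected customer waits at least one day in any daily schedule. □

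We may assume that a policy eventually repairs all of $F$. Given a policy, let $C_r$ be the completion time of $r\in F$. For $A\subseteq R$ define
$$T(A)=\max_{r\in A\cap F}C_r .$$
The same quantity under a list is denoted $T_{\rm list}(A)$. In a tree the latency of $v$ is $T(A_v)$, where $A_v$ is the set of relays on the path from $s$ to $v$. Our upper bounds for trees hold for arbitrary sets $A_v$, a fact we use in Section 4.

## 3 Tree networks

### 3.1 From a policy to a list

Fix a policy, and define
$$m_r=\Big(\mathbb E\big[\sqrt{C_r}\;\big|\;r\in F\big]\Big)^2 .$$
Our list orders the relays by nondecreasing $m_r$. We need two facts: a customer's failed relays should not have large $m_r$, and the relays with small $m_r$ should not carry much work.

The first fact is the delicate one, since a customer waits for the worst of many relays. Let $\kappa=e/(e-1)$. This is also the constant of the correlation gap [ADSY12], although the inequality we need is a different one.

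**Lemma 2** *Let $Y\ge0$ be a function of $F$, and let $y_r=\mathbb E[Y\mid r\in F]$. Then $\mathbb E\max_{r\in F}y_r^2\le\kappa\,\mathbb E Y^2$.*

**Proof:** Number the relays so that $y_1\ge\dots\ge y_n$. Let $\mu=\mathbb EY$ and $y_i=\mu+\delta_i$, and let $X_i$ be the indicator of $i\in F$. The constant 1 and the variables $(X_i-p_i)/\sqrt{p_i(1-p_i)}$ with $p_i<1$ are orthonormal, and $\mathbb E[Y(X_i-p_i)]=p_i\delta_i$. Bessel's inequality gives
$$\mathbb EY^2\ \ge\ \mu^2+\sum_i\frac{p_i\delta_i^2}{1-p_i}. \tag{1}$$
If $p_i=1$ then $\delta_i=0$, and the corresponding term is read as zero.

Let $q_i=\prod_{j\le i}(1-p_j)$, with $q_0=1$. Then $\mathbb E\max_{r\in F}y_r^2=\sum_i q_{i-1}p_i(\mu+\delta_i)^2$. For $0<\theta<1$ we have $(\mu+\delta)^2\le\mu^2/(1-\theta)+\delta^2/\theta$. Taking $\theta=q_i/\kappa$ gives
$$q_{i-1}p_i(\mu+\delta_i)^2\ \le\ \kappa\mu^2\,\frac{q_{i-1}-q_i}{\kappa-q_i}+\kappa\,\frac{p_i\delta_i^2}{1-p_i}.$$
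This also holds when $q_i=0$, since then $q_{i-1}=0$ or $p_i=1$. Now sum over $i$, and use (1) together with
$$\sum_i\frac{q_{i-1}-q_i}{\kappa-q_i}\le\int_0^1\frac{dq}{\kappa-q}=\ln\frac{\kappa}{\kappa-1}=1. \qquad\square$$

For $Y=\sqrt{T(A)}$ we have $y_r^2\ge m_r$ for every $r\in A$. Therefore
$$\mathbb E\max_{r\in A\cap F}m_r\le\kappa\,\mathbb E\,T(A)\qquad\text{for all }A\subseteq R. \tag{2}$$

The second fact is a square-root analogue of the standard completion time inequalities [Qu93]. Unlike their stochastic version in [MSU99], it applies to policies that see all of $F$.

**Lemma 3** *For every $S\subseteq R$, $\ \sum_{r\in S}a_r\sqrt{m_r}\ge\dfrac{2\,a(S)^{3/2}}{3\sqrt M}$.*

**Proof:** Fix $F$ and order $S\cap F$ by completion time. If $W_r$ is the total cost of these relays up to and including $r$, then $C_r\ge W_r/M$. Hence
$$\sum_{r\in S\cap F}c_r\sqrt{C_r}\ \ge\ \frac1{\sqrt M}\int_0^{c(S\cap F)}\sqrt x\,dx=\frac{2\,c(S\cap F)^{3/2}}{3\sqrt M}.$$
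Take expectations and apply Jensen's inequality. □

For any list, let $\Lambda(r)$ be the total expected work of the relays before $r$, divided by $M$.

**Lemma 4** *For every list and every $A\subseteq R$,*
$$\mathbb E\,T_{\rm list}(A)\le\mathbb E\max_{r\in A\cap F}\Lambda(r)+\mathbb E\max_{r\in A\cap F}c_r .$$

**Proof:** Repairs start in list order. So $T_{\rm list}(A)$ is at most the starting time of the last member of $A\cap F$, plus $\max_{r\in A\cap F}c_r$. The starting time of $r$ is at most $1/M$ times the cost of the failed relays before it. The event that $r$ is the last member of $A\cap F$ depends only on $r$ and later relays. Conditioned on this event, the expected starting time is therefore at most $\Lambda(r)$. □

**Theorem 5** *For every policy with $M$ crews there is a list such that, with $M$ crews, $\mathbb E\,T_{\rm list}(A)\le\beta\,\mathbb E\,T(A)$ for all $A\subseteq R$ simultaneously.*

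**Proof:** Order the relays by $m_r$. Apply Lemma 3 to the prefix $S$ that ends with $r$. Its left side is at most $a(S)\sqrt{m_r}$, so $\Lambda(r)\le a(S)/M\le\frac94m_r$. Also $\max_{r\in A\cap F}c_r\le T(A)$. Lemma 4 and (2) now give the factor $\frac94\kappa+1=\beta$. □

### 3.2 Computing a list

To obtain ratio $\beta$ we do not need to know an optimal policy. Define
$$f(S)=\sum_vw_v\Big(1-\prod_{r\in A_v\cap S}(1-p_r)\Big).$$
This is the expected weight still disconnected when only the relays of $S$ remain to be handled. It is monotone and submodular.

We apply Sidney's decomposition [Si75], in its form for submodular functions (see [FLV19]), and build the list from the back. Start with $S_0=\emptyset$. While $S_{i-1}\ne R$, choose $S_i\supsetneq S_{i-1}$ to minimize
$$\rho_i=\frac{f(S_i)-f(S_{i-1})}{a(S_i\setminus S_{i-1})},$$
and place the block $S_i\setminus S_{i-1}$, in any order, in front of $S_{i-1}$. Each step takes polynomial time by submodular function minimization. The construction uses neither $M$ nor $B$.

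**Theorem 6** *In a tree network this list has ratio at most $\beta<4.56$ for every number of crews, and at most $2\beta+1<10.2$ for every daily budget.*

**Proof:** Fix $M$ and a policy. Let $P_i=a(R\setminus S_{i-1})$. The expected weight of the customers whose last failed relay lies in block $i$ is $f(S_i)-f(S_{i-1})=\rho_i(P_i-P_{i+1})$. In that block $\Lambda(r)\le P_i/M$. Thus
$$\sum_vw_v\,\mathbb E\max_{r\in A_v\cap F}\Lambda(r)\le\frac1M\sum_i\rho_i(P_i^2-P_{i+1}^2)=\frac1M\sum_i(\rho_i-\rho_{i-1})P_i^2, \tag{3}$$
where $\rho_0=0$. The $\rho_i$ are nondecreasing, since otherwise $S_{i+1}$ would have been a better choice than $S_i$.

By submodularity and the minimality of $\rho_i$, every $S\subseteq R$ satisfies
$$f(S)\ \ge\ \sum_i\Big(f\big(S_{i-1}\cup(S\cap S_i)\big)-f(S_{i-1})\Big)\ \ge\ \sum_i\rho_i\,a\big((S\cap S_i)\setminus S_{i-1}\big).$$
Apply this to $S=\{r:m_r>t\}$ and integrate over $t\ge0$. We get
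$$\sum_vw_v\,\mathbb E\max_{r\in A_v\cap F}m_r\ \ge\ \sum_i(\rho_i-\rho_{i-1})\sum_{r\notin S_{i-1}}a_rm_r\ \ge\ \frac4{9M}\sum_i(\rho_i-\rho_{i-1})P_i^2 .$$
The last step uses Lemma 3 and the Cauchy–Schwarz inequality. Combining this with (3) and (2),
$$\sum_vw_v\,\mathbb E\max_{r\in A_v\cap F}\Lambda(r)\le\frac{9\kappa}4\sum_vw_v\,\mathbb E\,T(A_v). \tag{4}$$
Take the policy to be optimal and apply Lemma 4. The statement for daily budgets follows from Lemma 1. □

### 3.3 Travel times

In this subsection one crew starts at $s$ and travels in a metric $d$ on $R\cup\{s\}$, which need not be related to $G$. Going from $u$ to $r$ and repairing $r$ takes time $d(u,r)+c_r$. Under a list, the crew goes directly to the next failed relay. We allow $c_r=0$, and assume that $b_r=d(s,r)+c_r$ is positive. Inequality (2) remains valid, since it used no property of the schedules.

Set $c_s=0$ and $D(u,v)=d(u,v)+(c_u+c_v)/2$ for $u\ne v$. This is a metric in which the length of a closed tour equals its duration, and $D(s,r)\le b_r\le C_r$. All distances below refer to $D$. Let $\mathrm{mst}(X)$ be the length of a minimum spanning tree on $X\cup\{s\}$.

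We need a replacement for Lemma 3. A policy can choose to visit just those failures that happen to be conveniently placed. The next lemma shows that this saves only a constant factor, provided each failure has a constant chance of being visited. The proof uses the classical packing of moats for spanning trees, with the moats grown around a second, independent storm.

**Lemma 7** *Let $L\subseteq R$ and $0<\alpha<1$. Let $\Pi$ be a random closed tour through $s$ and a subset of $F\cap L$, with $\Pr[r\in\Pi\mid r\in F]\ge\alpha$ for all $r\in L$. Then*
$$\mathbb E\,\mathrm{mst}(F\cap L)\le\Big(\frac2\alpha+\frac1\eta\Big)\mathbb E|\Pi|,\qquad\text{where }\eta=\alpha+(1-\alpha)\ln(1-\alpha)>0$$
*and $|\Pi|$ is the length of $\Pi$.*

**Proof:** Let $K(r,\rho)$ be the set of relays of $L\setminus\{r\}$ within distance $\rho$ of $r$. Let $q(r,\rho)$ be the probability that at least one of them fails.

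*Isolated relays.* Let $\rho<D(r,s)$. With probability at least $p_r(\alpha-q(r,\rho))$, the tour visits $r$ and no relay of $K(r,\rho)$ fails. In that event the edge leaving $r$ is longer than $\rho$. Hence
$$\sum_{r\in L}p_r\int_0^{D(r,s)}\big(\alpha-q(r,\rho)\big)_+\,d\rho\le\mathbb E|\Pi|. \tag{5}$$

*Crowded relays.* Write $K=K(r,\rho)$ and $q'=\min(q(r,\rho),\alpha)$. Mark each relay of $K$ independently with probability $\theta$, chosen so that some marked relay fails with probability exactly $q'$. Then $\theta p(K)\le-\ln(1-q')$. A relay $u$ is marked, failed and unvisited with probability at most $(1-\alpha)\theta p_u$. So
$$\Pr[\Pi\text{ meets }K]\ \ge\ q'+(1-\alpha)\ln(1-q')\ \ge\ \eta\,q'/\alpha,$$
where the last step is concavity on $[0,\alpha]$. It follows that
$$1\le\frac{(\alpha-q(r,\rho))_+}{\alpha}+\frac{\Pr[\Pi\text{ meets }K(r,\rho)]}{\eta}. \tag{6}$$

*Moats.* Let $X$ be a copy of $F\cap L$ that is independent of $F$ and $\Pi$. Join two points of $X\cup\{s\}$ if their distance is at most $2\rho$, and call the components that avoid $s$ *clusters*. If $N(\rho)$ is their number, then Kruskal's algorithm shows that $\mathrm{mst}(X)=2\int_0^\infty N(\rho)\,d\rho$. The *region* of a cluster is the set of points within distance $\rho$ of it. The regions are disjoint and avoid $s$. Let $N_\Pi(\rho)$ be the number of regions that $\Pi$ meets. We claim that
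$$2\int_0^\infty N_\Pi(\rho)\,d\rho\le|\Pi|. \tag{7}$$

Consider an edge $uv$ of $\Pi$. Let $x$ and $y$ be the distances of $u$ and $v$ from $X\cup\{s\}$, and let $\rho_0=(x+y+D(u,v))/2\ge\max(x,y)$. If $u$ lies in a region, then $\rho\ge x$ and the point of $X\cup\{s\}$ nearest to $u$ belongs to its cluster. If moreover $\rho\ge\rho_0$, then the point nearest to $v$ belongs to the same cluster, and $v$ lies in the same region.

So a region contains $u$ but not $v$ only for $\rho\in[x,\rho_0)$, and contains $v$ but not $u$ only for $\rho\in[y,\rho_0)$. These intervals have total length $D(u,v)$. The tour crosses the boundary of each region it meets at least twice, which proves (7).

Now fix $X$, apply (6) to one relay of each cluster, and sum. Such a relay has $D(r,s)>\rho$, and $K(r,\rho)$ lies in its region. Thus
$$N(\rho)\le\frac1\alpha\sum_{r\in X:\,D(r,s)>\rho}\big(\alpha-q(r,\rho)\big)_++\frac1\eta\,\mathbb E[N_\Pi(\rho)\mid X].$$
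Integrate over $\rho$, take the expectation over $X$, and use (5) and (7). □

Given a policy, we construct a list in three steps. Step 2 is the geometric grouping of [BCC+94, GK98], and Step 3 is the master tour of [ST08].

1. For each $r$, run the policy on $n'=\lambda n^2$ independent samples of $F$ conditioned on $r\in F$, where $\lambda$ is a large constant. Let $\hat m_r$ be the square of the sample mean of $\sqrt{C_r}$. Note that $\hat m_r\ge b_r$.
2. Draw $\xi$ uniformly from $[0,1)$. For integer $j$ let $t_j=e^{j+\xi}$ and $L_j=\{r:t_{j-1}<\hat m_r\le t_j\}$. The groups $L_j$ appear in the list in increasing order of $j$.
3. For each nonempty group, draw a fresh copy $X$ of $F\cap L_j$ and build a minimum spanning tree on $X\cup\{s\}$. Attach every other relay of $L_j$ to its nearest point of $X\cup\{s\}$. Order $L_j$ by a preorder traversal from $s$.

**Theorem 8** *For every policy with one traveling crew, this random list satisfies $\mathbb E\,T_{\rm list}(A)\le415\,\mathbb E\,T(A)$ for every $A\subseteq R$. If $|A|=1$, the factor is at most 263.*

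**Proof:** Call the samples of Step 1 *good* if, for every $r$, the empirical distribution function of $C_r$ is everywhere within $0.005$ of the true conditional one. By the Dvoretzky–Kiefer–Wolfowitz inequality [Ma90], they are bad with probability $\delta\le2n\,e^{-n'/20000}$.

Fix good samples and $\xi$, and consider a group $L_j$. Let $\tau=\frac{25}4t_j\zeta^2$, where $\zeta$ is independent and uniform in $[0,1]$. For any $x\ge0$ we have $\Pr[\tau<x]\le\frac25\sqrt{x/t_j}$. For $r\in L_j$, the event $C_r\le\tau$ thus has probability at least $3/5$ under the empirical distribution. Its true probability given $r\in F$ is at least $0.595$.

Let $\Pi$ visit the relays of $L_j$ that the policy completes by time $\tau$, in the same order, and then return to $s$. Then $\mathbb E|\Pi|\le\mathbb E\tau+t_j=\frac{37}{12}t_j$. For $\alpha=0.595$ the factor in Lemma 7 is below $7.73$. Hence
$$\mathbb E\,\mathrm{mst}(F\cap L_j)\le24\,t_j .$$

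The closed tour through $F\cap L_j$ in list order has length at most
$$2\,\mathrm{mst}(X)+2\sum_{r\in F\cap L_j}D\big(r,(X\setminus\{r\})\cup\{s\}\big).$$
By independence, the sum has the same expectation as the corresponding sum over $r\in X$, and that sum is at most $\mathrm{mst}(X)$. So the tour has expected length at most $96\,t_j$.

Fix the list, and suppose that $r\in L_j$ is the last member of $A\cap F$ in it. Its completion time is at most $b_r$ plus the total length, over $i\le j$, of the closed tours through the failed relays of $L_i$ that precede $r$. As in Lemma 4, these tours are independent of the event that $r$ is last. They are also no longer than the tours through the whole sets $F\cap L_i$.

The index $j$ is determined by $\xi$ and $\hat m(A)=\max_{r\in A\cap F}\hat m_r$, and does not depend on Step 3. We have $\sum_{i\le j}t_i=t_j\,e/(e-1)$, and the average of $t_j$ over $\xi$ is $(e-1)\hat m(A)$. Conditioned on good samples, therefore,
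$$\mathbb E\,T_{\rm list}(A)\le96e\;\mathbb E\,\hat m(A)+\mathbb E\,T(A).$$
For bad samples the same bound holds with $2n$ in place of 96, because every tour within $L_j\cup\{s\}$ has length at most $2nt_j$.

It remains to average over the samples. Let $\Delta=\max_{r\in A\cap F}|\sqrt{\hat m_r}-\sqrt{m_r}|$. Bounding the maximum by a sum of variances,
$$\mathbb E\Delta^2\le\frac1{n'}\sum_{r\in A}p_r\,\mathbb E[C_r\mid r\in F]\le\frac n{n'}\,\mathbb E\,T(A).$$
The samples are independent of $F$. By (2) and the triangle inequality in $L^2$,
$$\mathbb E\,\hat m(A)\le\big(\sqrt\kappa+\sqrt{n/n'}\big)^2\,\mathbb E\,T(A),\qquad
\mathbb E[\hat m(A)\mathbf 1_{\rm bad}]\le\big(\sqrt{\delta\kappa}+\sqrt{n/n'}\big)^2\,\mathbb E\,T(A).$$
As $\lambda$ grows, the resulting factor tends to $96e\kappa+1<414$, uniformly in $n$. If $|A|=1$, Jensen's inequality gives (2) with 1 in place of $\kappa$, and the limit is $96e+1<262$. □

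**Corollary 9** *Consider one traveling crew.*

*(a) Every tree network has a list of ratio at most 415.*

*(b) For a tree network, a list of expected ratio $O(1)$ can be computed in randomized polynomial time.*

*(c) For the a priori traveling repairman problem with independent activations, one can compute in randomized polynomial time a master tour whose expected total latency is at most 950 times the expected a posteriori optimum.*

**Proof:** For (a), apply Theorem 8 to an optimal policy. For (c), apply its second statement to the 3.6-approximation for minimum latency of [CGRT03].

For (b) we need a polynomial time constant factor policy. We use a linear program in the style of [CS11]. Given $F\ne\emptyset$, let $t_j=2^j\min_{r\in F}b_r$ for $0\le j\le J$, where $J$ is least with $t_J\ge2\sum_{r\in F}b_r$. Each disconnected customer has variables $x_{vj}\in[0,1]$, with $x_{vJ}=1$. For each $j$ there are edge capacities on the complete graph on $F\cup\{s\}$, of total $D$-cost at most $t_j$. They must give capacity at least $x_{vj}$ to every cut that separates $s$ from a relay of $A_v\cap F$. We minimize $\sum_vw_v\sum_jt_j(1-x_{vj})$. The prefixes of an optimal route show that the value is at most twice the optimum for $F$.

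In phase $j$ the crew makes a closed tour through the failed relays of all customers with $x_{vj}\ge1/2$. A minimum spanning tree on a set of terminals in a metric costs at most twice the Steiner cut relaxation [GB93]. So a tour of length at most $8t_j$ can be found, and phase $j$ ends by time $16t_j$.

Let $j$ be the first phase that includes $v$. If $j\ge1$, then $t_j\le4t_{j-1}(1-x_{v,j-1})$. If $j=0$, then $t_j$ is at most the latency of $v$ in any schedule. The policy is thus within a factor of $64\cdot2+16$ of the optimum. □

### 3.4 Lower bounds

Some loss is unavoidable in trees, and independence cannot simply be dropped.

**Theorem 10** *Consider trees with unit costs, unit weights, one crew and no travel. With independent failures, there are instances in which every list has ratio greater than 1.4. With correlated failures, there are instances in which every list has ratio $\Omega(n^{1/3})$.*

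**Proof:** Attach $N$ paths to $s$, each consisting of $\ell$ relays followed by a customer. Let $X_i$ be the number of failures on path $i$. Repairing the paths in increasing order of $X_i$ costs $\sum_iX_i+\sum_{i<j}\min(X_i,X_j)$.

First let every relay fail independently with probability $p=2/\ell$, and put $q=1-(1-p)^\ell$. By concavity, any $u$ relays of one path contain a failure with probability at least $qu/\ell$. So after position $j$ of any list, the expected number of disconnected customers is at least $q(N-j/\ell)$. The relay in position $j$ delays all of them with probability $p$, independently. The list therefore costs at least $\sum_{j=1}^{N\ell}pq(N-j/\ell)=q(N^2-N/\ell)$. Let $N\to\infty$ and then $\ell\to\infty$. With $X$ a Poisson variable of mean 2, the lower bound on the ratio tends to
$$\frac{2(1-e^{-2})}{\sum_{i\ge1}\Pr[X\ge i]^2}>\frac{1.729}{1.229}>1.4 .$$

For the second claim let $\ell=N^2$. Independently for each path, all its relays fail with probability $1/N$, and otherwise one uniformly random relay fails. Then $\mathbb EX_i\le N+1$ and $\mathbb E\min(X_i,X_j)\le2$, so $\mathrm{OPT}\le2N^2$. The relay in position $j$ fails with probability at least $1/N$, and then delays at least $N-1-j/\ell$ customers of other paths in expectation. Summing over $j\le N^3/2$ gives $\Omega(N^3)$, and $n=N^3$. □

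## 4 General networks

Let $k\ge1$, with $M$ crews and no travel. A customer may now have exponentially many routes, and a policy can pick the one that was least damaged. We divide the cyclic part of the network into $O(k)$ paths and advance along each at a random speed. The randomness of the speeds will compensate for the policy's luck in finding a cheap route.

**Decomposing the network**

Repeatedly delete vertices of degree one other than $s$, and call the remaining graph $H$. Each customer $v$ has a unique path to $H$, ending at a vertex $x_v$. Let $A_v$ be the set of relays on this path, including $x_v$ if it is a relay. Every route from $s$ to $v$ contains $A_v$.

Call $s$ and the vertices of degree at least three in $H$ *branch vertices*. Since $\sum_{u\in H}(\deg_Hu-2)=2k-2$, there are at most $2k$ of them. Suppressing the other vertices gives a multigraph with at most $3k$ edges, so deleting the branch vertices leaves at most $3k$ paths. These paths and the individual branch vertices are the *pieces*. A *run* is a piece together with a direction. There are at most $10k$ runs.

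For a customer $v$, let $\mathcal Q_v$ consist of the pieces that avoid $x_v$, together with the nonempty parts of the remaining piece on either side of $x_v$. The members of $\mathcal Q_v$ are disjoint, and we can regard them as prefixes of distinct runs. Apart from $x_v$ itself, every simple path from $s$ to $x_v$ is a union of members of $\mathcal Q_v$.

**Priorities along a run**

For a relay $r$ on a run $\sigma$, let $\nu_\sigma(r,t)$ be the total expected work of the relays of cost at most $t$ that appear on $\sigma$ up to and including $r$. Let $h_\sigma(r)$ be the least $t\in\{2^i:i\in\mathbb Z\}$ with $t\ge c_r$ and $\nu_\sigma(r,t)\le6Mt$. The relays with $h_\sigma(r)=t$ have total expected work at most $6Mt$, as is seen by considering the last of them. Hence, for all $t>0$,
$$a\big(\{r\in\sigma:h_\sigma(r)\le t\}\big)\le12Mt. \tag{8}$$

For each run draw an independent $U_\sigma\in(0,1]$ with $\Pr[U_\sigma\le u]=u^2$. Then $\mathbb E[1/U_\sigma]=2$. For a prefix $Q$ of $\sigma$ define
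$$Y_Q=\max\Big(\frac{c(Q\cap F)}M,\ \max_{r\in Q\cap F}c_r\Big),\qquad Z_Q=U_\sigma\max_{r\in Q\cap F}h_\sigma(r).$$
No schedule repairs all of $Q\cap F$ before time $Y_Q$.

**Lemma 11** *$Z_Q$ is stochastically dominated by $4Y_Q$.*

**Proof:** It suffices to prove that $\Pr[Y_Q\le t]\le\Pr[Z_Q\le2t]$ whenever $t$ is an integer power of two. Let $\nu(x)$ be the total expected work of the relays of $Q$ of cost at most $x$. Let $j\ge0$ be least with $\nu(2^jt)\le6M2^jt$. Let $Q'$ consist of the relays of $Q$ of cost at most $2^jt$, and let $\mathcal E$ be the event that no other relay of $Q$ fails. Every $r\in Q'$ has $h_\sigma(r)\le2^jt$, so
$$\Pr[Z_Q\le2t]\ge\Pr[\mathcal E]\cdot\min(1,4^{1-j}).$$

Put $g_r=\min(c_r/t,1)/M\le1$. By the minimality of $j$, and by summing a geometric series for each relay,
$$6Mj\le\sum_{i=0}^{j-1}\frac{\nu(2^it)}{2^it}\le2M\sum_{r\in Q'}p_rg_r .$$
The event $Y_Q\le t$ implies both $\mathcal E$ and $\sum_{r\in Q'\cap F}g_r\le1$, and these two events are independent. Since $1-e^{-g}\ge(1-1/e)g$ on $[0,1]$, Markov's inequality bounds the probability of the second by
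$$e\prod_{r\in Q'}\big(1-p_r(1-e^{-g_r})\big)\le e^{1-3(1-1/e)j}\le4^{1-j}. \qquad\square$$

**Merging the priorities**

Run the algorithm of Section 3.2 on the sets $A_v$, and let $\Lambda_0$ be the function $\Lambda$ of its list. Put $h_0(r)=\Lambda_0(r)+c_r$. The relays with $h_0(r)\le t$ have total expected work at most $Mt$, again by considering the last of them. Let $\pi_r$ be the minimum of $h_0(r)$ and the values $U_\sigma h_\sigma(r)$ over the runs that contain $r$. The final list orders the relays by nondecreasing $\pi_r$.

**Theorem 12** *For $M$ crews and a network with $k\ge1$, this list is computed in randomized polynomial time and has expected ratio $O(k)$. With $M=1$, it also has expected ratio $O(k)$ for every daily budget.*

**Proof:** Let $\Gamma=1+12\sum_\sigma1/U_\sigma$, so that $\mathbb E\Gamma\le1+240k$. By (8), the final list has $\Lambda(r)\le\Gamma\pi_r$. Also $c_r\le\Gamma\pi_r$. Define
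$$\Theta_v=\max_{r\in A_v\cap F}h_0(r)+\min_P\ \max_{Q\in\mathcal Q_v,\ Q\subseteq P}Z_Q,$$
where $P$ ranges over the simple paths from $s$ to $x_v$. Repairing all failed relays with $\pi_r\le\Theta_v$ reconnects $v$.

Fix the vector $U$. If $v$ is disconnected, let $r^*$ end the shortest prefix of the list whose repair reconnects it. Then $\pi_{r^*}\le\Theta_v$. The event $r^*=r$ depends only on $r$ and later relays. Given this event, the expected starting time of $r$ is at most $\Lambda(r)\le\Gamma\pi_r$, and every repair in the prefix takes time at most $\Gamma\pi_r$. So the expected latency of $v$ given $U$ is at most $2\Gamma\,\mathbb E[\Theta_v\mid U]$.

Now $\Gamma$ is nonincreasing in each $U_\sigma$, while $\mathbb E[\Theta_v\mid U]$ is nondecreasing. By Harris's inequality [Ha60], such functions of independent variables are nonpositively correlated. The expected latency of $v$ is therefore at most $2\,\mathbb E\Gamma\cdot\mathbb E\Theta_v$.

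Under an optimal policy, $T(A_v)$ is at most the latency of $v$. By (4), the first terms of the $\Theta_v$ have expected weighted sum at most $\beta\,\mathrm{OPT}$.

For the second terms, note that the variables $Z_Q$, $Q\in\mathcal Q_v$, are independent, and so are the $Y_Q$. Lemma 11 and monotonicity give
$$\mathbb E\min_P\max_{Q\subseteq P}Z_Q\le4\,\mathbb E\min_P\max_{Q\subseteq P}Y_Q .$$
In every schedule the latency of $v$ is at least $\min_P\max_{Q\subseteq P}Y_Q$. Altogether the list costs at most $2(1+240k)(\beta+4)\,\mathrm{OPT}$ in expectation. Lemma 1 gives the last statement. □

## 5 Bipartite networks

In a bipartite network $s$ is adjacent to every relay, and every other edge joins a relay to a customer.

In any network, listing the relays by nondecreasing cost has ratio at most $n$. Indeed, a schedule that reconnects $v$ by time $t$ does so with repairs of cost at most $t$, and the list completes all such repairs by time $nt$. We show that this bound and Theorem 12 are tight up to constants. The lower bounds hold even if the crew, knowing $F$, may skip relays on the list, provided that it eventually reconnects every customer.

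**Theorem 13** *(a) For one crew, every $k\ge1$ and every $\gamma<(k+1)/2$, there is a bipartite network with $2k$ relays and $|E|-|V|+1=k$ in which every list has ratio greater than $\gamma$. Each customer is adjacent to at most two relays.*

*(b) Under daily budgets, there are bipartite networks with unit costs in which every list has ratio $\Omega(n/\log n)$.*

**Proof:** (a) For $i=1,\dots,k$, relay $r_i$ has cost 1 and always fails, and relay $r_i'$ has cost $k$ and fails with probability $\varepsilon$. A customer $v_i$ of weight 1 is adjacent to both. A customer of weight $\delta$ is adjacent to $r_i$ alone, so that $r_i$ cannot be skipped. The graph has $4k+1$ vertices and $5k$ edges.

A policy can begin with the relays $r_i$ whose partners have failed. If $J$ is their number, then
$$\mathrm{OPT}\le\mathbb E\,\frac{J(J+1)}2+\delta k^2\le k\varepsilon+\frac{(k\varepsilon)^2}2+\delta k^2 .$$
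Given a list, renumber so that $r_1,\dots,r_k$ appear in this order. Customer $v_i$ is disconnected with probability $\varepsilon$. It then waits at least $i$ if it is reconnected through $r_i$, and at least $k$ otherwise. So the list costs at least $\varepsilon k(k+1)/2$. Take $\delta=\varepsilon^2$ and let $\varepsilon\to0$.

(b) Let $B=1$. Take $N\ge2$ groups of $\lceil\log_2N\rceil$ relays, each failing with probability $1/2$. Each relay has a private customer of weight $\delta$. Each group has a customer of weight 1 that is adjacent to all its relays, and is therefore disconnected with probability $\varepsilon=2^{-\lceil\log_2N\rceil}\le1/N$. As in (a), $\mathrm{OPT}\le\frac32N\varepsilon+\delta n^2$.

Number the groups by their first appearance in the list. At least $i-1$ relays precede all of group $i$. Each fails with probability $1/2$, independently of that group, and must then be repaired. So the list costs at least $\varepsilon\sum_i i/2\ge\varepsilon N^2/4$. For small $\delta$ the ratio is $\Omega(N)=\Omega(n/\log n)$. □

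## 6 Remarks and open problems

The worst-case ratio for trees in the crew problem lies between 1.4 and 4.56, and we do not know its value. The constants for travel times have not been optimized.

Under daily budgets our bounds for general networks do not quite meet. The networks of Theorem 13(b) have $k<n$, so the worst-case ratio lies between $\Omega(k/\log k)$ and $O(k)$.

Two extensions would bring the model closer to practice. Our travel theorem is for one crew, and it is not clear how several traveling crews should share a list. Also, real storms cause correlated damage. Theorem 10 rules out a constant ratio for arbitrary correlations, and it would be useful to know which weaker assumptions than independence still allow one.
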